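\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\sq}{\mathsf q}
\newcommand{\sT}{\mathsf T}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\toL}{\stackrel{\mathcal L}{\rightarrow}}

\begin{document}
\title{On Asymptotic Inference in Stochastic Differential Equations
with More Covariates than Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ independent stochastic differential equations (SDEs) whose drift is
a linear combination of $p$ time-varying covariates multiplied by a parametric
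function of the state. Consistency and asymptotic normality of the maximum
likelihood estimator (MLE) are known in this model for fixed $p$. We prove them
for all $p=o(n^2)$, under a condition on the leverages of the subjects which is
automatic when the subjects share their covariates. The rate is $\sqrt{n+p}/n$,
and the variance contains an explicit correction which is negligible when
$p=o(n)$. The rate is minimax, no estimator is uniformly consistent when $p$ is
of order $n^2$, and the leverage condition cannot be relaxed from $o(1)$ to
$O(1)$. We also obtain normality of the joint posterior in total variation for
$p=o(n)$, and of a marginal posterior for $p=o(n^2)$.
\\[2mm]
{\it {\bf Keywords:} Asymptotic normality; Bernstein--von Mises theorem;
Incidental parameters; Malliavin calculus; Maximum likelihood estimator;
Minimax rate.}
\end{abstract}

\section{Introduction}

Longitudinal records of $n$ subjects are often modelled by $n$ independent SDEs
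with common parameters. A simple way of bringing covariates into such a system is
to let them multiply the drift:
\begin{equation}\label{eq:sde}
dX_i(t)=\xi^Tz_i(t)\,b_\beta(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),
\qquad X_i(0)=x^i,\quad i=1,\ldots,n.
\end{equation}
Here $z_i(t)\in\R^p$ collects the covariates of subject $i$, the $W_i$ are
independent Wiener processes, and $\theta=(\beta,\xi)\in\R^q\times\R^p$ is
unknown.

Delattre et al.\ (2013) developed likelihood asymptotics for SDE systems with
random effects and no covariates. For (\ref{eq:sde}), Maitra and Bhattacharya
(2018) proved consistency and asymptotic normality of the MLE and of the
posterior. Gro{\ss}e Ruse et al.\ (2017) treated multivariate diffusions with
covariates and mixed effects. In all these works the dimension is fixed. Yet $p$
is large as soon as a time effect is expanded in a rich basis. For drifts
$\sum_k\alpha_k(t)g_k(x)$ with known $g_k$, Comte and Genon-Catalot (2024) give
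risk bounds for such expansions, but their concern is not the limiting law of a
parameter like $\beta$. General theories for growing dimension need
$p^2/n\to0$, both for the profile MLE (Andresen and Spokoiny, 2014) and for the
posterior (Katsevich, 2023).

In this article we show that the structure of (\ref{eq:sde}) permits much more.
The design enters through one computable number $\omega_n$, defined in
(\ref{eq:omega}). When the subjects share their covariates,
$\omega_n\le(1+\log p)/\sqrt n$. Under smoothness and identifiability
assumptions, our results are the following.
\begin{itemize}
\item[(i)] If $\omega_n\to0$ and $p=o(n^2)$, then $\hat\beta$ converges at the
rate $r_n=\sqrt{n+p}/n$. Non-degenerate linear contrasts of $\hat\theta$ are
asymptotically normal, with an explicit variance that reduces to the inverse
Fisher information when $p=o(n)$ (Theorems \ref{th:cons} and \ref{th:norm}).
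\item[(ii)] For $p=o(n)$ the posterior of the whole vector $\theta$ is
asymptotically normal in total variation. Under a $g$-type prior the same holds
for the marginal posterior of $\beta$ when $p=o(n^2)$ (Theorem \ref{th:bvm}).
\item[(iii)] The rate $r_n$ is minimax, and in neither of the conditions
$p=o(n^2)$ and $\omega_n=o(1)$ can $o$ be replaced by $O$
(Theorems \ref{th:lower} and \ref{th:bias}).
\end{itemize}

The form of (i) has precedents in instrumental variable regression. There a
quadratic term inflates the variance when instruments are numerous (Bekker,
1994), and consistency survives as long as the square root of their number is
small relative to the signal (Chao and Swanson, 2005). Cattaneo et al.\ (2018)
use the same linear-plus-quadratic expansion for many regressors. Those arguments
condition on the design. This is impossible here, since the regressors
$z_i(t)b_\beta(X_i(t))$ are driven by the noise. Such feedback produces the bias
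of Nickell (1981), and Mikusheva and S{\o}lvsten (2024) show that with many
regressors it can make least squares inconsistent. The main work below is to
bound the feedback. We integrate by parts on Wiener space and use the fact that
the resulting kernels are Volterra kernels, whose singular values decay like
$1/k$.

Section \ref{sec:model} sets up the model. Sections \ref{sec:mle} and
\ref{sec:bayes} deal with the MLE and the posterior, respectively. Section
\ref{sec:sharp} contains an example and the sharpness results, and Section
\ref{sec:concl} concludes.

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_r}$ for the
Euclidean, operator, Frobenius and Schatten norms, $\|\cdot\|_k$ for the
$L^k(P)$ norm, and $s_1\ge s_2\ge\cdots$ for singular values. Positive constants
$c,C$ do not depend on $n$, $p$, $i$ or $\beta$. The notation $Y=O_*(x)$ means
that $\|Y\|_k\le C_kx$ for every $k<\infty$. By H\"older's inequality such bounds
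can be multiplied.

\section{The SDE set-up}\label{sec:model}

The path $X_i$ is observed on $[0,T_i]$, and integrals without limits are over
this interval. The dimension $q$ and the functions $b_\beta,\sigma$ are fixed.
The dimension $p$, the covariates, $x^i$, $T_i$ and the true value
$\theta_0=(\beta_0,\xi_0)$ may all depend on $n$. Probabilities refer to
$\theta_0$ unless indicated otherwise.

\subsection{Time-varying covariates and their leverages}

The $z_i$ are deterministic, measurable and bounded for each $n$. We take the
$p$ covariates to be linearly independent. After a linear change of $\xi$ we may
then assume that $n^{-1}\sum_i\int z_iz_i^Tdt=\Id$. Put $e_i=z_i/\sqrt n$ and
\begin{equation}\label{eq:omega}
G_i=\int e_ie_i^T\,dt,\qquad \kappa_i=\sum_{k=1}^p\frac{s_k(G_i)}{k},\qquad
\omega_n^2=\sum_{i=1}^n\kappa_i^2 .
\end{equation}
The matrix $G_i$ measures the leverage of subject $i$, and $\kappa_i$ is its
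Macaev norm. We also write $h_i=\tr G_i$ and $\lambda_n=\max_i\|G_i\|$. Thus
$\sum_iG_i=\Id$, $\sum_ih_i=p$ and $\lambda_n\le\min(\omega_n,1)$.

Three cases explain the size of $\omega_n$.
\begin{itemize}
\item For fixed $p$, $\omega_n\to0$ if and only if $\lambda_n\to0$. Bounded
covariates give $\omega_n^2=O(1/n)$.
\item If $h_i\le Cp/n$ for all $i$, then $\omega_n^2\le Cp^2/n$.
\item Always $\omega_n\le\sqrt n\,\lambda_n(1+\log p)$. If all subjects have the
same $T_i$ and the same covariates, then $\lambda_n=1/n$, so that
$\omega_n\to0$ whenever $p=o(n^2)$.
\end{itemize}

\subsection{Likelihood}

Let $a_\beta=b_\beta/\sigma$, $dY_i=dX_i/\sigma(X_i)$ and
$\phi_{0,i}=\xi_0^Tz_i$. We identify a function of the state with the family of
processes obtained by evaluating it at $X_i(t)$. By Girsanov's theorem, the
log-likelihood with respect to the driftless system is
\[
\ell(\theta)=\sum_i\int\xi^Tz_i\,a_\beta\,dY_i
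-\frac12\sum_i\int(\xi^Tz_i)^2a_\beta^2\,dt .
\]
For a family $f=(f_i)$ let $\|f\|_\cH^2=\sum_i\int f_i^2dt$ and
\[
B[f]=\sum_i\int e_ie_i^Tf_i\,dt,\qquad N[f]=\sum_i\int e_if_i\,dt,\qquad
M[f]=\sum_i\int e_if_i\,dW_i .
\]
The $i$-th summands are $B_i[f]$, $N_i[f]$, $M_i[f]$, and the expectations of the
first two sums are $\bar B[f]$, $\bar N[f]$. For a $p\times p$ matrix $A$ put
\[
\sq(A;f,g)=M[g]^TAM[f]-\tr(AB[fg]).
\]

Set $\eta=\sqrt n(\xi-\xi_0)$, $d_\beta=\phi_0(a_\beta-a_{\beta_0})$,
$B_\beta=B[a_\beta^2]$, $N_\beta=N[a_\beta d_\beta]$ and $M_\beta=M[a_\beta]$.
When $B_\beta$ is invertible, completing the square gives
\begin{equation}\label{eq:square}
\ell(\theta)-\ell(\theta_0)=L(\beta)
-\tfrac12(\eta-\hat\eta_\beta)^TB_\beta(\eta-\hat\eta_\beta),
\qquad \hat\eta_\beta=B_\beta^{-1}(M_\beta-N_\beta).
\end{equation}
The profile log-likelihood is $L=p/2-\tilde K+U+V$, where
\begin{align*}
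\tilde K(\beta)&=\tfrac12\big(\|d_\beta\|_\cH^2-N_\beta^TB_\beta^{-1}N_\beta\big),\\
U(\beta)&=\sum_i\int d_\beta\,dW_i-N_\beta^TB_\beta^{-1}M_\beta,\qquad
V(\beta)=\tfrac12\sq(B_\beta^{-1};a_\beta,a_\beta).
\end{align*}
The population version of $\tilde K$ is the profiled Kullback--Leibler divergence
\begin{equation}\label{eq:K}
K_n(\beta)=\min_\eta\tfrac12E\|d_\beta+\eta^Te\,a_\beta\|_\cH^2
=\tfrac12\big(E\|d_\beta\|_\cH^2-\bar N_\beta^T\bar B_\beta^{-1}\bar N_\beta\big).
\end{equation}

We drop the subscript $\beta$ at $\beta=\beta_0$, and write $\dot a$ for the
gradient of $a_\beta$ at $\beta_0$. Let $\Lambda_j=B[a\dot a_j]$, and let $R$ be
the $p\times q$ matrix with columns $\bar B^{-1}\bar N[\phi_0a\dot a_j]$. The
Fisher information and the efficient information for $\beta$ are
\[
\cI_n=\begin{pmatrix}\sum_iE\int\phi_0^2\dot a\dot a^Tdt&\sqrt nR^T\bar B\\
\sqrt n\bar BR&n\bar B\end{pmatrix},\qquad
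I_n=\sum_iE\int\phi_0^2\dot a\dot a^Tdt-R^T\bar BR=\nabla^2K_n(\beta_0).
\]
The correction to the variance will be given by the $q\times q$ matrix
\begin{equation}\label{eq:Omega}
(\Omega_n)_{jk}=\tr\big(\bar B^{-1}\bar B[\dot a_j\dot a_k]\big)
-\tr\big(\bar B^{-1}\bar\Lambda_j\bar B^{-1}\bar\Lambda_k\big).
\end{equation}

\section{Consistency and asymptotic normality of the MLE}\label{sec:mle}

\subsection{Consistency of the MLE}

Besides the Burkholder--Davis--Gundy (BDG) inequality, whose constants do not
depend on the dimension, we use the following known results.
\begin{itemize}
\item[(F1)] (Horn; see Gohberg and Krein, 1969, Chapter II.) For compact
operators,
$\sum_{j\le k}s_j(A_1A_2A_3)\le\sum_{j\le k}s_j(A_1)s_j(A_2)s_j(A_3)$.
\item[(F2)] Let $A_i$ be symmetric $p\times p$ matrices and $\epsilon_i$
independent signs. For $r\ge2$,
$E\|\sum\epsilon_iA_i\|_{S_r}^2\le(r-1)\sum\|A_i\|_{S_r}^2$ (Ball et al., 1994).
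Also $E\|\sum\epsilon_iA_i\|\le\sqrt{2\log(2p)}\,\|\sum A_i^2\|^{1/2}$ (Tropp,
2015, Chapter 4). By the Kahane--Khintchine inequality, the $L^k$ norm of
$\|\sum\epsilon_iA_i\|$ is at most $C_k$ times its mean.
\item[(F3)] (Nualart, 2006, Sections 1.3 and 1.5.) Let $D$ and $\delta$ be the
Malliavin derivative and the Skorokhod integral for $(W_1,\ldots,W_n)$. Suppose
that a random variable $F$, a process $w$ and their first derivatives have all
moments. Then $F\delta(w)=\delta(Fw)+\langle DF,w\rangle_\cH$, and $\delta(w)$ is
the It\^o integral if $w$ is adapted. If
$\|w\|_\cH+\|Dw\|_{\cH\otimes\cH}=O_*(x)$, then $\delta(w)=O_*(x)$ (Meyer's
inequality).
\end{itemize}

\subsubsection{Assumptions}
\begin{itemize}
\item[(A1)] The parameter space is $\fB\times\R^p$, where $\fB\subset\R^q$ is
fixed, compact and convex, and contains the ball of radius $c$ about $\beta_0$.
Moreover $|x^i|+T_i+\sup_t|\phi_{0,i}(t)|\le C$.
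\item[(A2)] $\sigma>0$. The functions $\sigma$ and $b_\beta$ are locally
Lipschitz and bounded by $C(1+|x|)$. For $|\alpha|\le3$, the derivatives
$\partial_\beta^\alpha a_\beta(x)$ are jointly continuous and bounded by
$C(1+|x|)^C$.
\item[(A3)] (Required only if $p$ is unbounded.) For $|\alpha|\le3$, the
functions $\sigma$ and $\partial^\alpha_\beta a_\beta$ have two continuous
$x$-derivatives bounded by $C(1+|x|)^C$. Also $|\sigma'|+|b_\beta'|\le C$.
\item[(A4)] For all $\beta\in\fB$, $\bar B_\beta\ge c\Id$ and
$K_n(\beta)\ge cn|\beta-\beta_0|^2$.
\end{itemize}
Assumption (A4) expresses identifiability and non-singularity uniformly in $n$.
It is checked for arbitrary covariates in the example of Section
\ref{sec:affine}. Our main condition on the design is
\begin{itemize}
\item[(D)] $\omega_n\to0$ and $p=o(n^2)$.
\end{itemize}
Several conclusions also hold under the alternative
\begin{itemize}
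\item[(D$'$)] $\lambda_n=O(n^{-\tau})$ for some $\tau>0$, and $p=o(n)$.
\end{itemize}
From now on (A1)--(A4) and one of (D), (D$'$) are in force. Put
$\varepsilon_n=\omega_n$ under (D) and $\varepsilon_n=n^{-\tau/8}$ under (D$'$).

\subsubsection{Control of the random design}

A \emph{state process} is a family $f_i(t)=\psi_i(t)\mathsf f(X_i(t))$, where
$\psi\in\{1,\phi_0,\phi_0^2\}$ and $\mathsf f$ is a fixed polynomial in the
functions $\partial^\alpha a_\beta$ and $\partial^\alpha a_{\beta_0}$,
$|\alpha|\le3$. The symbol $F_i$ stands for a non-negative function of $W_i$
which is $O_*(1)$ uniformly in $i$; it may change from line to line. By (A1) and
(A2), $\sup_t|X_i(t)|\le F_i$, so every state process satisfies
$\sup_t|f_i(t)|\le F_i$. For deterministic $w_i\ge0$, Minkowski's inequality
gives $\sum w_iF_i=O_*(\sum w_i)$.

\begin{lemma}\label{lem:conc}
Let $f_i$ be adapted to $W_i$, with $\sup_t|f_i(t)|\le F_i$, and let $u$ be
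deterministic. Then $\|\bar B[f]\|\le C$, and
\begin{gather*}
\|B[f]-\bar B[f]\|=O_*(\varepsilon_n),\qquad |N[f]|=O_*(\sqrt n),\qquad
|N[f]-\bar N[f]|=O_*(\sqrt{n\lambda_n}),\\
|M[f]|=O_*(\sqrt p),\qquad u^TM[f]=O_*(|u|).
\end{gather*}
The bounds for $B[f]$ do not require adaptedness, only that $f_i$ be a function
of $W_i$.
\end{lemma}
\begin{proof}
The bounds for $M[f]$ follow from BDG. Bessel's inequality gives
$|N[f]|\le\|f\|_\cH$. The independent summands satisfy
$|N_i[f]|\le\lambda_n^{1/2}F_i$, which gives the bound for $N[f]-\bar N[f]$.

Write $B_i=B_i[f]$. Since $-F_iG_i\le B_i\le F_iG_i$, we have
$\|\bar B[f]\|\le C$ and $B_i=G_i^{1/2}A_iG_i^{1/2}$ with $\|A_i\|\le F_i$. By
symmetrization and (F2), it suffices to bound $E_\epsilon\|\sum\epsilon_iB_i\|$,
the paths being held fixed.

Under (D$'$) we use $\sum B_i^2\le\lambda_n\max_iF_i^2\,\Id$ and
$\max_iF_i=O_*(n^{\tau/4})$. The second inequality in (F2) gives the claim.

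Under (D), (F1) and summation by parts give
$\sum_ks_k(B_i)/k\le F_i\kappa_i$. Hence $s_k(B_i)\le F_i\kappa_i/H_k$, where
$H_k=\sum_{j\le k}1/j$. Split the spectral decomposition as
$B_i=\sum_{l\ge0}B_{il}$, where $B_{il}$ retains the singular values with
$2^l\le H_k<2^{l+1}$. With $r=2^{l+1}$, the rank of $B_{il}$ is at most
$\exp(r)$, so $\|B_{il}\|_{S_r}\le3\cdot2^{-l}F_i\kappa_i$. By (F2),
\[
E_\epsilon\Big\|\sum_i\epsilon_iB_i\Big\|
\le\sum_{l\ge0}3\cdot2^{(l+1)/2-l}\Big(\sum_iF_i^2\kappa_i^2\Big)^{1/2}
=O_*(\omega_n).\qedhere
\]
\end{proof}

The next lemma is a form of the classical link between Volterra operators and the
Macaev norm (Gohberg and Krein, 1970). It is the reason that $\kappa_i$ appears
in place of the much larger $h_i$.

\begin{lemma}\label{lem:volterra}
For complex $g_1,g_2\in L^2[0,T_i]$ and any complex $p\times p$ matrix $P$,
\[
\Big|\iint_{s<t}g_1(s)\,e_i(s)^TPe_i(t)\,g_2(t)\,ds\,dt\Big|
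\le\kappa_i\|P\|\,\|g_1\|_{L^2}\|g_2\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Let $g_1,g_2$ have norm one, and let $\mathcal V$ be the operator with kernel
$g_2(t)1_{s<t}g_1(s)$. Cut $[0,T_i]$ into $k$ intervals, each carrying mass $2/k$
under $(|g_1|^2+|g_2|^2)dt$. The block-diagonal part of $\mathcal V$ has norm at
most $1/k$, and the remainder has rank at most $k-1$. Thus
$s_k(\mathcal V)\le1/k$. Let $\mathcal Ax=e_i^Tx$, so that
$\mathcal A^*\mathcal A=G_i$. The integral equals
$\tr(P\mathcal A^*\mathcal V\mathcal A)$, and
$\|\mathcal A^*\mathcal V\mathcal A\|_{S_1}\le\kappa_i$ by (F1).
\end{proof}

We have $c\Id\le\bar B_\beta\le C\Id$. Fix a smooth compactly supported function
$\chi$ with $\chi(x)=1/x$ on $[c/2,C+c]$. Call a random matrix $Q$
\emph{admissible} if it is a product of boundedly many factors, each equal to
$\chi(B_\beta)$ or to $B[f]$ for a state process $f$. Let $\bar Q$ be the same
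product formed with $\bar B_\beta^{-1}$ and $\bar B[f]$. The class is closed
under transposition.

Write $\chi(B)=\int\hat\chi(u)\exp(\mathrm iuB)du$. By Duhamel's formula, the
derivative of $\chi$ at a symmetric $B$ in the direction $\Delta$ is
\begin{equation}\label{eq:duhamel}
\int_\R\int_0^1\mathrm iu\,\hat\chi(u)\exp(\mathrm iuvB)\,\Delta\,
\exp(\mathrm iu(1-v)B)\,dv\,du .
\end{equation}
So $\chi$ is Lipschitz in operator norm, and Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:Q}
\|\bar Q\|\le C,\qquad\|Q-\bar Q\|=O_*(\varepsilon_n).
\end{equation}
Using (\ref{eq:Q}) alone, the replacement of $Q$ by $\bar Q$ in $\sq(Q;f,g)$
costs $\varepsilon_np$. The key lemma reduces this cost to $\omega_n\sqrt p$.

\begin{lemma}\label{lem:key}
Assume (D). Let $Q$ be admissible, $f,g$ state processes and $u$ a deterministic
unit vector. Then
\begin{itemize}
\item[(a)] $M[g]^T(Q-\bar Q)u=O_*(\omega_n)$;
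\item[(b)] $M[g]^T(QN[f]-\bar Q\bar N[f])=O_*(\sqrt{n\omega_n})$;
\item[(c)] $\sq(Q-\bar Q;f,g)=O_*(\omega_n\sqrt p)$ and
$\sq(\bar Q;f,g)=O_*(\sqrt p)$.
\end{itemize}
\end{lemma}
\begin{proof}
For bounded $p$ all claims follow from Lemma \ref{lem:conc} and (\ref{eq:Q}). We
therefore assume (A3), and take $n$ so large that $\omega_n\le1$.

\emph{Step 1: derivatives of the paths.} Let
\[
J_i(t)=\exp\Big\{\int_0^t\big(\phi_0b_{\beta_0}'-\tfrac12\sigma'^2\big)dr
+\int_0^t\sigma'\,dW_i\Big\},\qquad\nu_i=\sigma(X_i)/J_i .
\]
The coefficients in the exponent are bounded, so $\sup_tJ_i(t)^{\pm1}\le F_i$.
For $s\le t$ we have $D_{i,s}X_i(t)=\nu_i(s)J_i(t)$ (Nualart, 2006, Section 2.2).
Hence, for a state process $f$,
\[
D_{j,s}f_i(t)=1_{j=i}1_{s\le t}\,\nu_i(s)f_i^\sharp(t),\qquad
f_i^\sharp=\psi_i\,\mathsf f'(X_i)J_i .
\]
Also, for $s\le t$,
\[
D_{i,s}\log J_i(t)=\sigma'(X_i(s))+\nu_i(s)\Big\{\int_s^t
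(\phi_0b_{\beta_0}''-\sigma'\sigma'')J_i\,dr+\int_s^t\sigma''J_i\,dW_i\Big\}.
\]
By BDG, the processes $f_i,f_i^\sharp,\nu_i$ and their Malliavin derivatives are
thus bounded by $F_i$, uniformly in the time arguments.

\emph{Step 2: integration by parts.} For a random vector or matrix $y$ put
$\|Dy\|^2=\sum_i\int\|D_{i,s}y\|^2ds$, using the Euclidean or operator norm
inside the integral. For a family $v=(v_i(s))$ of vectors put
\[
\sT(v)=\sum_i\int g_i(s)e_i(s)^Tv_i(s)\,ds .
\]
By (F3), $M[g]^Ty=\delta(g\,e^Ty)+\sT(Dy)$. Lemma \ref{lem:conc} gives
$\|\sum_iF_iG_i\|=O_*(1)$. Therefore
$\|g\,e^Ty\|_\cH+\|D(g\,e^Ty)\|_{\cH\otimes\cH}\le O_*(1)(|y|+\|Dy\|)$, and
Meyer's inequality yields
\begin{equation}\label{eq:ibp}
|y|+\|Dy\|=O_*(x)\quad\Longrightarrow\quad M[g]^Ty=\sT(Dy)+O_*(x).
\end{equation}

\emph{Step 3: the derivative of $Q$.} We claim that for every random vector $x$,
\begin{equation}\label{eq:DQ}
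\|DQ\|=O_*(\omega_n),\qquad|\sT((DQ)x)|\le|x|\,O_*(\omega_n).
\end{equation}
By the product rule and (\ref{eq:duhamel}), $D_{i,s}Q$ is a finite sum of
integrals, against fixed finite measures, of terms $P(D_{i,s}B[f])P'$. The
matrices $P,P'$ do not depend on $(i,s)$, and $\|P\|\|P'\|$ is bounded by a single
$O_*(1)$ variable. Here
\[
D_{i,s}B[f]=\nu_i(s)\int_s^{T_i}e_ie_i^Tf_i^\sharp\,dt
\]
has norm at most $F_i\kappa_i$, which proves the first bound. For the second,
apply Lemma \ref{lem:volterra} with $g_1=g_i\nu_i$ and
$g_2=f_i^\sharp e_i^TP'x$. Since $\sum_iG_i=\Id$, the Cauchy--Schwarz inequality
gives
\[
|\sT(P(DB[f])P'x)|\le\|P\|\sum_iF_i\kappa_i|G_i^{1/2}P'x|
\le\|P\|\|P'\|\,|x|\Big(\sum_iF_i^2\kappa_i^2\Big)^{1/2}.
\]

\emph{Step 4: proof of (a) and (b).} For (a), use (\ref{eq:Q}), (\ref{eq:ibp})
and (\ref{eq:DQ}) with $y=(Q-\bar Q)u$. For (b), take
$y=QN[f]-\bar Q\bar N[f]$, so that $|y|=O_*(\sqrt{n\omega_n})$ and
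$Dy=(DQ)N[f]+Q\,DN[f]$. The first summand is covered by (\ref{eq:DQ}). For the
second, $D_{i,s}N[f]=\nu_i(s)\int_s^{T_i}e_if_i^\sharp dt$. Hence
$\|DN[f]\|=O_*(\sqrt{n\lambda_n})$, and by Lemma \ref{lem:volterra},
\[
|\sT(Q\,DN[f])|\le\|Q\|\sum_iF_i\kappa_i=O_*(\sqrt n\,\omega_n).
\]
Now (\ref{eq:ibp}) gives (b).

\emph{Step 5: proof of (c).} Let $(A,\rho)$ be either $(Q-\bar Q,\omega_n)$ or
$(\bar Q,1)$. In both cases $\|A\|+\|DA\|=O_*(\rho)$. We have
\[
D_{i,s}M[f]=e_i(s)f_i(s)+\nu_i(s)\int_s^{T_i}e_if_i^\sharp\,dW_i ,
\]
so $\|DM[f]\|^2=O_*(\sum h_i)=O_*(p)$ by BDG. Apply (\ref{eq:ibp}) and
(\ref{eq:DQ}) with $y=AM[f]$ to obtain
\[
M[g]^TAM[f]=\sT(A\,DM[f])+O_*(\rho\sqrt p).
\]
The term $e_if_i$ contributes exactly $\tr(AB[fg])$ to $\sT(A\,DM[f])$. By the
stochastic Fubini theorem, applied entrywise, the other term contributes
\[
\sum_{k,l}A_{kl}\sum_i\int\Phi_{ik}(t)e_{il}(t)\,dW_i(t),\qquad
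\Phi_i(t)=f_i^\sharp(t)\int_0^te_ig_i\nu_i\,ds .
\]
A second application of (F3) turns this into
\[
\delta(w)+\sum_i\int\Phi_i(t)^T(D_{i,t}A)e_i(t)\,dt,\qquad w_i=\Phi_i^TAe_i .
\]
By Step 1 and Bessel's inequality, $|\Phi_i(t)|+|D_{i,s}\Phi_i(t)|\le F_i$.
Consequently $\|w\|_\cH$, $\|Dw\|_{\cH\otimes\cH}$ and the last sum are all at
most
\[
C(\|A\|+\|DA\|)\Big(\sum_iF_i^2h_i\Big)^{1/2}=O_*(\rho\sqrt p).
\]
Meyer's inequality completes the proof.
\end{proof}

\subsubsection{Verification of consistency}

To obtain uniformity in $\beta$ we use Morrey's inequality,
$\|Y\|_{C^m(\fB)}\le C\|Y\|_{W^{m+1,k}(\fB)}$ for $k>q$. Together with Fubini's
theorem it shows the following: if the derivatives of $Y(\beta)$ of orders
$0,\ldots,m+1$ are $O_*(x)$ uniformly in $\beta$, then $\|Y\|_{C^m}=O_*(x)$.
Testing against unit vectors extends this to vectors and matrices, with the same
constant. By the stochastic Fubini theorem, the weak $\beta$-derivatives of our
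stochastic integrals are obtained by differentiating the integrands. We work with
the resulting $C^2$ versions.

By Lemma \ref{lem:conc}, the event
$\mathcal E=\{\sup_\beta\|B_\beta-\bar B_\beta\|\le c/2\}$ has probability tending
to one. On $\mathcal E$ we have $B_\beta^{-1}=\chi(B_\beta)$, and the derivatives
of $B_\beta^{-1}$ up to order three are linear combinations of admissible
matrices. The derivatives of $\bar B_\beta^{-1}$ are the corresponding
combinations of the $\bar Q$. It follows that
\begin{equation}\label{eq:C2}
\|B_\beta\|_{C^2}+\|B_\beta^{-1}\|_{C^2}=O_P(1),\qquad
\|M_\beta\|_{C^2}=O_P(\sqrt p),\qquad\|N_\beta\|_{C^2}=O_P(\sqrt n).
\end{equation}

\begin{lemma}\label{lem:profile}
We have $\|K_n\|_{C^3}\le Cn$ and $\|L-p/2+K_n\|_{C^2}=o_P(n)$. Moreover
$|\nabla L(\beta_0)|$ is $O_P(\sqrt{n+p})$ under (D), and $O_P(\sqrt{np})$ under
(D$'$).
\end{lemma}
\begin{proof}
The first bound follows from (\ref{eq:K}) and Lemma \ref{lem:conc}. Consider
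derivatives of order at most three on $\mathcal E$.

Those of $\|d_\beta\|^2_\cH$ are sums of $n$ independent $O_*(1)$ terms, and
differ from their means by $O_*(\sqrt n)$. Those of
$N_\beta^TB_\beta^{-1}N_\beta$ are combinations of terms $N[f]^TQN[g]$, which
differ from $\bar N[f]^T\bar Q\bar N[g]$ by
$O_*(n\varepsilon_n+n\sqrt{\lambda_n})$. Hence $\|\tilde K-K_n\|_{C^2}=o_P(n)$.

The derivatives of $U$ are combinations of It\^o integrals of size
$O_*(\sqrt n)$ and of terms $M[g]^TQN[f]$. Since
$2V=\tr\{B_\beta^{-1}(M_\beta M_\beta^T-B[a_\beta^2])\}$, Leibniz's rule shows
that the derivatives of $V$ are combinations of terms $\sq(Q;f,g)$. Under (D),
Lemmas \ref{lem:conc} and \ref{lem:key} therefore give
\[
\|U\|_{C^2}=O_P(\sqrt n),\qquad\|V\|_{C^2}=O_P(\sqrt p).
\]
Under (D$'$), Lemma \ref{lem:conc} alone gives $O_P(\sqrt{np})$ and $O_P(p)$. In
either case both norms are $o_P(n)$. Finally $\nabla\tilde K(\beta_0)=0$, because
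$d_\beta$ and $N_\beta$ vanish at $\beta_0$.
\end{proof}

Let $L^*$ be any random function with $\|L^*-p/2+K_n\|_{C^2}=o_P(n)$. By (A4),
$I_n\ge2cn\Id$. Since $\|K_n\|_{C^3}\le Cn$, we have $\nabla^2K_n\ge cn\Id$ on a
ball of fixed radius about $\beta_0$, while $K_n$ is at least a constant multiple
of $n$ outside that ball. Hence, with probability tending to one, $L^*$ has a
unique maximizer $\beta^*$, which is interior. Also $\beta^*-\beta_0\toP0$ by
(A4), and $-\nabla^2L^*=I_n+o_P(n)$ uniformly on shrinking neighbourhoods of
$\beta_0$. Strong concavity on the ball, separation outside it, and Taylor's
formula give
\begin{gather}
L^*(\beta)\le L^*(\beta^*)-c'n|\beta-\beta^*|^2\quad\text{for all }\beta\in\fB,
\label{eq:dom}\\
\beta^*-\beta_0=(I_n+o_P(n))^{-1}\nabla L^*(\beta_0),\label{eq:taylor}
\end{gather}
the first with probability tending to one, for a constant $c'>0$.

Take $L^*=L$. By (\ref{eq:square}) and (\ref{eq:C2}),
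$|\hat\eta_\beta|\le O_P(\sqrt p)+O_P(\sqrt n)|\beta-\beta_0|$ uniformly in
$\beta$. We have thus proved the following theorem.

\begin{theorem}\label{th:cons}
Assume (A1)--(A4) and (D). With probability tending to one, the MLE
$\hat\theta=(\hat\beta,\hat\xi)$ exists and is unique, and
\[
|\hat\beta-\beta_0|=O_P(r_n),\qquad|\hat\xi-\xi_0|=O_P(\sqrt{p/n}),\qquad
r_n=\frac{\sqrt{n+p}}{n}\to0 .
\]
With (D$'$) in place of (D), existence and uniqueness still hold, and
$|\hat\theta-\theta_0|=O_P(\sqrt{p/n})$.
\end{theorem}

\subsection{Asymptotic normality of the MLE}

We need a central limit theorem for linear-quadratic forms, of the type proved by
de Jong (1987). We include a proof suited to our moment conditions.

\begin{lemma}\label{lem:clt}
Let $Z_1,\ldots,Z_n$ be independent centred vectors, of any common dimension,
with $\|x^TZ_i\|_4^2\le Cx^T\Gamma_ix$ for all $x$. Suppose that $\Gamma_i\ge0$,
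$\sum\Gamma_i=\Id$ and $\sum\|\Gamma_i\|^2\to0$. Let $v$ and the symmetric matrix
$A$ be deterministic, with $|v|+\|A\|_F+\sqrt n\|A\|\le C$. Put
\[
S=\sum_iv^TZ_i+\sum_{l<i}Z_l^TAZ_i .
\]
If $\Var S\ge c$, then $S/\sqrt{\Var S}\toL\cN(0,1)$.
\end{lemma}
\begin{proof}
Write $S=\sum_ix_i^TZ_i$ with $x_i=v+A\sum_{l<i}Z_l$. This is a sum of martingale
differences. Independence gives $\|x^T\sum_{l<i}Z_l\|_4\le C|x|$. Applying this
to each row of $A$, we get $E|x_i|^4\le C$. Hence
$\sum_iE(x_i^TZ_i)^4\le C\sum\|\Gamma_i\|^2\to0$.

Let $\Upsilon_i=EZ_iZ_i^T\le C\Gamma_i$. The conditional variance
$\mathsf V=\sum_ix_i^T\Upsilon_ix_i$ has mean $\Var S$. Let $\tilde x_i$ and
$\mathsf V^{(j)}$ be the values of $x_i$ and $\mathsf V$ when $Z_j$ is set to
zero. Then
\[
\mathsf V-\mathsf V^{(j)}=2Z_j^TAw_j+Z_j^TA\Big(\sum_{i>j}\Upsilon_i\Big)AZ_j,
\qquad w_j=\sum_{i>j}\Upsilon_i\tilde x_i .
\]
By the Cauchy--Schwarz inequality,
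$|w_j|^2\le C\sum_i\tilde x_i^T\Upsilon_i\tilde x_i$. Since
$E\tilde x_i\tilde x_i^T\le vv^T+CA^2$, it follows that $E|w_j|^2\le C$. Further,
$w_j$ is independent of $Z_j$, and
$E|AZ_j|^4\le C(\tr A\Gamma_jA)^2\le C\|\Gamma_j\|^2$. The Efron--Stein
inequality now gives
\[
\Var\mathsf V\le\sum_jE(\mathsf V-\mathsf V^{(j)})^2
\le C\sum_j\big(\|\Gamma_j\|/n+\|\Gamma_j\|^2\big)\to0 .
\]
So the normalized conditional variance tends to one and Lyapunov's condition
holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1)
applies.
\end{proof}

\subsubsection{Verification of asymptotic normality}

Assume (D). We first expand the score. By Lemma \ref{lem:key}(b),
\begin{equation}\label{eq:S}
\nabla U(\beta_0)=S_n+o_P(\sqrt n),\qquad
S_n=\sum_i\int\phi_0\dot a\,dW_i-R^TM .
\end{equation}
It\^o's isometry shows that $S_n$ has covariance $I_n$ and is uncorrelated with
$M$. Next,
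\[
\partial_jV(\beta_0)=\sq(B^{-1};\dot a_j,a)-\sq(B^{-1}\Lambda_jB^{-1};a,a).
\]
By Lemma \ref{lem:key}(c), the matrices $B$ and $\Lambda_j$ in the first
arguments can be replaced by their means at the cost $o_P(\sqrt p)$.

For deterministic $A$ with $\|A\|\le C$ we have
\[
\sq(A;f,g)=\sum_{i\ne l}M_l[g]^TAM_i[f]+\sum_i\sq_i,\qquad
\sq_i=M_i[g]^TAM_i[f]-\tr(AB_i[fg]).
\]
By It\^o's formula, $\sq_i$ is the sum of
$\int g_i(t)\{\int_0^te_i(t)^TAe_i(s)f_i(s)dW_i(s)\}dW_i(t)$ and a similar term
with $f,g$ interchanged and $A$ transposed. By BDG, the inner integral has
squared $L^4$ norm at most $C\lambda_n|e_i(t)|^2$. Thus the $\sq_i$ are
independent and centred, with $E\sq_i^2\le C\lambda_nh_i$, and their sum is
$o_P(\sqrt p)$.

For $x\in\R^q$ write $\dot a_x=x^T\dot a$,
$\bar\Lambda_x=\sum_jx_j\bar\Lambda_j$, and
\[
m_i=\bar B^{-1/2}M_i[a],\qquad
\rho_i(x)=\bar B^{-1/2}\big(M_i[\dot a_x]-\bar\Lambda_x\bar B^{-1}M_i[a]\big).
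\]
We have shown that, for deterministic $x$,
\begin{equation}\label{eq:score}
x^T\nabla L(\beta_0)=x^TS_n+\sum_{i\ne l}m_l^T\rho_i(x)+|x|\,o_P(\sqrt{n+p}).
\end{equation}
It\^o's isometry gives
\begin{equation}\label{eq:cov}
\sum_iEm_im_i^T=\Id,\qquad\sum_iE\rho_i(x)m_i^T=0,\qquad
\sum_iE|\rho_i(x)|^2=x^T\Omega_nx .
\end{equation}
In particular $0\le\Omega_n\le Cp\,\Id$. The double sum in (\ref{eq:score}) is
uncorrelated with every sum of centred single-subject terms. Its variance is
\begin{equation}\label{eq:var}
\sum_{i\ne l}\big\{\tr(Em_lm_l^T\,E\rho_i\rho_i^T)
+\tr(E\rho_im_i^T\,E\rho_lm_l^T)\big\}=x^T\Omega_nx+O(\lambda_np|x|^2).
\end{equation}
Here we used (\ref{eq:cov}), and the fact that each omitted term with $i=l$ is at
most $C\lambda_nh_i|x|^2$ in absolute value.

We turn to $\hat\eta_{\hat\beta}$. Let $\gamma=(\gamma_1,\gamma_2)\in\R^q\times\R^p$
be a deterministic unit vector. By Lemma \ref{lem:key}(a), Lemma \ref{lem:conc}
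and Morrey's inequality, the function
$\beta\mapsto\gamma_2^TB_\beta^{-1}M_\beta$ has $C^1$ norm $O_P(1)$. Its value at
$\hat\beta$ is therefore $\gamma_2^T\bar B^{-1}M+o_P(1)$. The function
$B_\beta^{-1}N_\beta$ vanishes at $\beta_0$, has derivative $R+o_P(\sqrt n)$
there, and has $C^2$ norm $O_P(\sqrt n)$. Put $w=\gamma_1-n^{-1/2}R^T\gamma_2$,
and note that $|w|\le C$ and $r_n\ge n^{-1/2}$. By Theorem \ref{th:cons} and
(\ref{eq:taylor}),
\begin{equation}\label{eq:contrast}
\gamma^T(\hat\theta-\theta_0)=w^TI_n^{-1}\nabla L(\beta_0)
+n^{-1/2}\gamma_2^T\bar B^{-1}M+o_P(r_n).
\end{equation}

Insert (\ref{eq:score}) with $x=I_n^{-1}w/r_n$, for which
$|x|\le C(n+p)^{-1/2}$. Then $r_n^{-1}\gamma^T(\hat\theta-\theta_0)=S+o_P(1)$,
where $S$ has the form in Lemma \ref{lem:clt} with
\begin{gather*}
Z_i=\Big(n^{-1/2}\!\int\phi_0\dot a\,dW_i,\;M_i[a],\;M_i[\dot a_1],\ldots,
M_i[\dot a_q]\Big),\qquad\Gamma_i=\operatorname{diag}(\Id_q/n,G_i,\ldots,G_i),\\
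v=\big(\sqrt n\,x,\;-Rx+(\sqrt n\,r_n)^{-1}\bar B^{-1}\gamma_2,\;0,\ldots,0\big).
\end{gather*}
The matrix $A$ is defined by $Z_l^TAZ_i=m_l^T\rho_i(x)+m_i^T\rho_l(x)$. It
satisfies $\|A\|\le C|x|$ and has dimension $O(p)$, so $\|A\|_F\le C$. The moment
condition follows from BDG, and $\sum\|\Gamma_i\|^2\le\omega_n^2+1/n\to0$. By
(\ref{eq:S}) and (\ref{eq:var}),
\[
r_n^2\Var S=w^TI_n^{-1}(I_n+\Omega_n)I_n^{-1}w
+n^{-1}\gamma_2^T\bar B^{-1}\gamma_2+o(r_n^2).
\]
Block inversion of $\cI_n$ shows that this is $\gamma^T\Sigma_n\gamma+o(r_n^2)$,
where
\begin{equation}\label{eq:Sigma}
\Sigma_n=\cI_n^{-1}+\cI_n^{-1}\begin{pmatrix}\Omega_n&0\\0&0\end{pmatrix}\cI_n^{-1}.
\end{equation}
It also shows that $\|\cI_n^{-1}\|\le C/n$. Since $\|\cI_n\|\le Cn$, we have
$\Sigma_n\ge(c/n)\Id$.

Finally, let $\hat I=-\nabla^2L(\hat\beta)$, and let $\hat\Omega$ be given by
(\ref{eq:Omega}) with the bars removed and $\hat\beta$ in place of $\beta_0$. We
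saw that $\hat I=I_n+o_P(n)$. By Lemma \ref{lem:conc}, Morrey's inequality and
consistency, each matrix in $\hat\Omega$ is within $o_P(1)$ of its counterpart in
operator norm. Hence $\hat\Omega=\Omega_n+o_P(p)$. This establishes our main
result.

\begin{theorem}\label{th:norm}
Assume (A1)--(A4), $\omega_n\to0$ and $p=o(n^2)$. Let $\gamma_n\in\R^{q+p}$ be
deterministic unit vectors with $\gamma_n^T\Sigma_n\gamma_n\ge cr_n^2$. Then
\[
\frac{\gamma_n^T(\hat\theta-\theta_0)}{\sqrt{\gamma_n^T\Sigma_n\gamma_n}}
\toL\cN(0,1).
\]
In particular, the following hold.
\begin{itemize}
\item[(i)] If $p=O(n)$, the conclusion is valid for all unit vectors $\gamma_n$.
If $p=o(n)$, then $\Sigma_n$ may be replaced by the inverse Fisher information
$\cI_n^{-1}$.
\item[(ii)] If $p=O(n)$ or $\Omega_n\ge cp\,\Id$, then
\[
\big\{I_n^{-1}(I_n+\Omega_n)I_n^{-1}\big\}^{-1/2}(\hat\beta-\beta_0)
\toL\cN(0,\Id_q),
\]
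and $I_n,\Omega_n$ may be replaced by $\hat I,\hat\Omega$.
\item[(iii)] If $\Omega_n\ge cp\,\Id$, then
$I_n^{1/2}(\hat\beta-\beta_0)\toL\cN(0,\Id_q)$ if and only if $p=o(n)$.
\end{itemize}
\end{theorem}

\section{Consistency and asymptotic normality of the Bayesian posterior}
\label{sec:bayes}

\subsection{Assumptions on the prior}

We consider possibly improper prior densities
\[
\pi_n(\theta)\,(\det B_\beta)^{\varsigma/2},\qquad\varsigma\in\{0,1\}.
\]
The choice $\varsigma=0$ is an ordinary prior. For $\varsigma=1$ the extra factor
is the flat limit of the $g$-prior of Zellner (1986) for $\xi$ given $\beta$. It
depends on the observed paths through the design matrix $B_\beta$. We assume
\begin{itemize}
\item[(P)] $\pi_n(\theta_0)>0$, $\pi_n\le C\pi_n(\theta_0)$, and
$\pi_n(\theta_n)/\pi_n(\theta_0)\to1$ whenever $|\theta_n-\theta_0|\to0$.
\end{itemize}
In fixed dimension with fixed $\theta_0$, any bounded density that is positive
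and continuous at $\theta_0$ qualifies. In any dimension
$|\xi_0|^2=n^{-1}\|\phi_0\|_\cH^2\le C$, so (P) holds for a positive continuous
density of $\beta$ times an $\cN(0,s^2\Id_p)$ density of $\xi$, with $s$ fixed.

\subsection{Verification of posterior normality}

Suppose first that $\pi_n\equiv1$. By (\ref{eq:square}), on $\mathcal E$ the
posterior is
\begin{equation}\label{eq:post}
\eta\mid\beta\sim\cN(\hat\eta_\beta,B_\beta^{-1}),\qquad
\beta\text{ has density proportional to }\exp L^*(\beta),
\end{equation}
where $L^*=L-\frac{1-\varsigma}{2}\log\det B_\beta$. Assume that $\varsigma=1$ or
$p=o(n)$. By (\ref{eq:C2}), $\|\log\det B_\beta\|_{C^2}=O_P(p)$. So $L^*$ meets
the hypothesis preceding (\ref{eq:dom}). Let $\beta^*$ be its maximizer, and put
$\theta^*=(\beta^*,\xi_0+\hat\eta_{\beta^*}/\sqrt n)$. If $\varsigma=1$, then
$\theta^*=\hat\theta$. If $\varsigma=0$, Taylor's formula gives
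\begin{equation}\label{eq:shift}
\beta^*-\hat\beta=-\tfrac12(I_n+o_P(n))^{-1}
\nabla\log\det B_\beta\big|_{\beta=\beta^*}=O_P(p/n).
\end{equation}

Uniformly for bounded $t$,
\[
L^*(\beta^*+t/\sqrt n)-L^*(\beta^*)=-\tfrac12t^T(I_n/n)t+o_P(1).
\]
By (\ref{eq:dom}) the left side is at most $-c'|t|^2$ on its whole domain, with
probability tending to one. Dominated convergence shows that the posterior of
$\beta$ is within $o_P(1)$ of $\cN(\beta^*,I_n^{-1})$ in total variation.

Now let $p=o(n)$, and consider the law
$\cN(\theta^*,\{-\nabla^2\ell(\theta^*)\}^{-1})$. Differentiating
(\ref{eq:square}) twice at $\theta^*$ shows that under this law $\beta$ is
$\cN(\beta^*,\{-\nabla^2L(\beta^*)\}^{-1})$ and
\[
\eta\mid\beta\sim\cN\big(\hat\eta_{\beta^*}
+\nabla\hat\eta_{\beta^*}(\beta-\beta^*),\,B_{\beta^*}^{-1}\big).
\]
Its $\beta$-marginal is within $o_P(1)$ of that in (\ref{eq:post}), since
$-\nabla^2L(\beta^*)=I_n+o_P(n)$.

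To compare the conditional laws, fix $K<\infty$ and let
$|\beta-\beta^*|\le K/\sqrt n$. By (\ref{eq:C2}),
$\|\hat\eta_\beta\|_{C^2}=O_P(\sqrt n)$, so the conditional means differ by
$O_P(n^{-1/2})$. Also
\[
\|B_\beta-B_{\beta^*}\|_F\le\sqrt p\,\|B_\beta-B_{\beta^*}\|=O_P(\sqrt{p/n}).
\]
On $\mathcal E$ the eigenvalues of both matrices lie in $[c/2,C+c]$. The
Kullback--Leibler divergence between the two conditional laws is therefore
$O_P(p/n)$, uniformly over these $\beta$. Pinsker's inequality, followed by
$K\to\infty$, shows that the joint laws are within $o_P(1)$ in total variation.
If $\varsigma=0$ and $p^2=o(n)$, then $\beta^*-\hat\beta=o_P(n^{-1/2})$ by
(\ref{eq:shift}), and the same comparison applies with $\hat\theta$ in place of
$\theta^*$.

It remains to allow a general $\pi_n$. The law (\ref{eq:post}) concentrates on
shrinking neighbourhoods of $\beta_0$. For $p=o(n)$ it concentrates on shrinking
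neighbourhoods of $\theta_0$, since
$|\hat\eta_\beta|\le O_P(\sqrt p)+O_P(\sqrt n)|\beta-\beta_0|$ and
$\tr B_\beta^{-1}\le Cp$. So if $p=o(n)$, or if $\pi_n$ depends on $\beta$ only,
(P) implies that $|\pi_n/\pi_n(\theta_0)-1|$ has mean $o_P(1)$ under
(\ref{eq:post}). Reweighting by $\pi_n$ then changes the posterior by $o_P(1)$ in
total variation. Writing $\Pi_n$ for the posterior, we arrive at the following
theorem.

\begin{theorem}\label{th:bvm}
Assume (A1)--(A4), (P), and either (D) or (D$'$).
\begin{itemize}
\item[(i)] If $\varsigma=1$ and $\pi_n$ depends on $\beta$ only, then
$\|\Pi_n(\beta\in\cdot)-\cN(\hat\beta,I_n^{-1})\|_{TV}\toP0$.
\item[(ii)] If $p=o(n)$, then $\Pi_n(|\theta-\theta_0|>\epsilon)\toP0$ for every
$\epsilon>0$, and
\[
\big\|\Pi_n-\cN\big(\theta^*,\{-\nabla^2\ell(\theta^*)\}^{-1}\big)\big\|_{TV}\toP0 .
\]
The centre $\theta^*$ is the MLE if $\varsigma=1$. It may be replaced by the MLE
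if $\varsigma=0$ and $p^2=o(n)$.
\end{itemize}
\end{theorem}

The posterior variance in (i) does not contain $\Omega_n$. Suppose that (D) holds
and $\Omega_n\ge cp\,\Id$. By Theorem \ref{th:norm}, equal-tailed credible
intervals for the coordinates of $\beta$ then have asymptotically correct
coverage if and only if $p=o(n)$. For larger $p$, valid intervals are provided by
Theorem \ref{th:norm}(ii).

\section{An example and sharpness of the conditions}\label{sec:sharp}

Two designs with $T_i=1$ will be used. In the \emph{time-effects design}, the
$k$-th covariate of every subject is $\sqrt p$ times the indicator of
$[(k-1)/p,k/p)$. In the \emph{cohort design}, the subjects form $p$ cohorts of
equal size, and the $k$-th covariate is $\sqrt p$ times the indicator of cohort
$k$.

\subsection{The affine model}\label{sec:affine}

Let $b_\beta(x)=1+\beta x$, $\sigma=1$, $x^i=0$ and $T_i=1$. This is the model of
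the simulation study of Maitra and Bhattacharya (2018), with the intercept of
$b_\beta$ fixed to remove the scale ambiguity between the two factors of the
drift. Assume (A1) and $|\xi_0|\ge c$, the covariates being otherwise arbitrary.
Conditions (A2) and (A3) are clear.

The mean $\mu$ and variance $v$ of $X_i(t)$ satisfy $|\mu|\le Ct$ and
$ct\le v\le Ct$, because the equation is linear with bounded coefficients. Hence
$Ea_\beta^2=(1+\beta\mu)^2+\beta^2v$ lies between two positive constants, and
$\bar B_\beta\ge c\Id$. Computing Gram determinants, we find
\[
\min_{r\in\R}E(a-ra_\beta)^2=\frac{(\beta-\beta_0)^2v}{Ea_\beta^2},\qquad
\min_{r\in\R}E(\dot a-ra)^2=\frac{v}{Ea^2}.
\]
Minimizing pointwise in $(i,t)$ in (\ref{eq:K}), and coordinatewise in the last
identity of (\ref{eq:cov}), gives
\[
K_n(\beta)\ge c(\beta-\beta_0)^2\sum_i\int t\,\phi_{0,i}^2\,dt,\qquad
\Omega_n\ge c\sum_i\int t\,|e_i|^2dt .
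\]
Since $\phi_0$ is bounded and $\|\phi_0\|_\cH^2\ge cn$, (A4) holds. In both
designs above, $\Omega_n\ge cp$.

For instance, take the time-effects design with $\beta_0=0$ and
$\phi_0\equiv1$. Then $B=\Id$, $\bar\Lambda_1$ is the diagonal matrix of the
midpoints $t_k=(k-\frac12)/p$, and
$I_n/n=\Omega_n/p=5/6-p^{-1}\sum_kt_k^2$. As $p\to\infty$ with $p=o(n^2)$,
\[
\frac{n}{\sqrt{2(n+p)}}\,\hat\beta\toL\cN(0,1).
\]
If also $p=o(n)$ and $\varsigma=0$, the gradient in (\ref{eq:shift}) is
$2\tr\bar\Lambda_1+o_P(p)=p+o_P(p)$. Thus $\beta^*-\hat\beta=-(1+o_P(1))p/n$.
The restriction $p^2=o(n)$ in the last sentence of Theorem \ref{th:bvm} is
therefore necessary.

\subsection{The rate and the threshold $n^2$}

Consider the time-effects design with bounded $x^i$, and any $b_\beta,\sigma$
satisfying (A2). Let $\Xi=\{-p^{-1/2},p^{-1/2}\}^p$, so that
$\xi^Tz_i(t)=\pm1$ for $\xi\in\Xi$. We compare two values $\beta,\beta'$.

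If $p\le n$, fix any $\xi\in\Xi$. The Kullback--Leibler divergence between the
laws at $(\beta,\xi)$ and $(\beta',\xi)$ is at most $Cn|\beta-\beta'|^2$.

If $p>n$, let $\bar P_\beta$ be the uniform mixture of the laws $P_{\beta,\xi}$
over $\xi\in\Xi$. Put
\[
\mathcal U_\beta(t)=\sum_i\int_{\lfloor pt\rfloor/p}^ta_\beta\,dY_i .
\]
Averaging over the sign on one of the $p$ intervals gives the likelihood factor
$\cosh(\mathcal U_\beta)\exp(-\frac12\langle\mathcal U_\beta\rangle)$, evaluated
at the right end of the interval. By It\^o's formula for $\log\cosh$, the
log-density of $\bar P_\beta$ with respect to the driftless system is
\[
\sum_i\int\mu_{\beta,i}\,dY_i-\tfrac12\|\mu_\beta\|_\cH^2,\qquad
\mu_{\beta,i}=a_\beta(X_i)\tanh\mathcal U_\beta .
\]
By Girsanov's theorem, the divergence of $\bar P_\beta$ from $\bar P_{\beta'}$ is
half the mean of $\|\mu_\beta-\mu_{\beta'}\|_\cH^2$ under $\bar P_\beta$.

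Under each $P_{\beta,\xi}$ we have $dY_i=\pm a_\beta dt+dW_i$. So BDG and
$n/p\le1$ give
\[
\|\mathcal U_\beta(t)\|_4\le C\sqrt{n/p},\qquad
\|\mathcal U_\beta(t)-\mathcal U_{\beta'}(t)\|_4\le C|\beta-\beta'|\sqrt{n/p}.
\]
Moreover
$|\mu_{\beta,i}-\mu_{\beta',i}|\le|a_\beta-a_{\beta'}||\mathcal U_\beta|
+|a_{\beta'}||\mathcal U_\beta-\mathcal U_{\beta'}|$. The divergence is therefore
at most $C|\beta-\beta'|^2n^2/p$.

In both cases the bound is $C|\beta-\beta'|^2/r_n^2$. Choose
$|\beta-\beta'|=2c\min(r_n,1)$, with $c$ so small that the divergence is at most
$1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, so
the two error probabilities of any test sum to at least $1/2$. This is Le Cam's
two-point argument, and it yields the following.

\begin{theorem}\label{th:lower}
Consider the time-effects design with bounded $x^i$, and assume (A2). For every
ball $\fB_0\subset\fB$ there is $c>0$ such that, for all $n,p$ and every
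estimator $\tilde\beta$,
\[
\sup_{\beta\in\fB_0,\ \xi\in\Xi}P_{\beta,\xi}
\big(|\tilde\beta-\beta|\ge c\min(r_n,1)\big)\ge\tfrac14 .
\]
In particular, no estimator is uniformly consistent over this set unless
$p=o(n^2)$.
\end{theorem}

In the affine model, (A1)--(A4) hold uniformly over $\fB_0\times\Xi$ when $\fB_0$
is a closed ball in the interior of $\fB$. Since $\theta_0$ may depend on $n$,
Theorem \ref{th:cons} is uniform over this set. The MLE thus attains the minimax
rate for all $p=o(n^2)$.

\subsection{The leverage condition}

Take the affine model with $\beta_0=0$ and $\phi_0\equiv1$, in the cohort design
with cohort size $m=n/p$. Here $\kappa_i=\lambda_n=1/m$ and $\omega_n=p/\sqrt n$.
Suppose that $\omega_n\to\omega\in(0,\infty)$. Then (D$'$) holds, and so does
(\ref{eq:taylor}) with $L^*=L$.

We have $X_i(t)=t+W_i(t)$. Put
\[
\zeta_i=\int(X_i-\tfrac12)\,dW_i,\qquad\zeta_i'=\int W_i\,dt ,
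\]
and note that $I_n=nE\zeta_1^2=7n/12$. At $\beta=0$, the fitted value of
$\xi^Tz_i$ in a cohort is $1+\bar W$, where $\bar W$ is the cohort mean of the
$W_i(1)$. The contribution of the cohort to $L'(0)$ is
\[
(1+\bar W)\sum_i\int X_i\,(dW_i-\bar W\,dt)
=\sum_i\zeta_i+\bar W\sum_i(\zeta_i-\zeta_i')-\bar W^2\sum_i\zeta_i' ,
\]
with sums over the cohort.

The last two terms are $O_*(1)$. Their total mean is $-1/2$, because
$E[W_i(1)\zeta_i]=0$, $E[W_i(1)\zeta_i']=1/2$, and the last term is odd in the
Wiener processes. Since the cohorts are independent,
\[
L'(0)=\sum_{i=1}^n\zeta_i-\frac p2+O_P(\sqrt p).
\]
The central limit theorem and (\ref{eq:taylor}) give the following result.

\begin{theorem}\label{th:bias}
In this example (A1)--(A4) hold, $p=o(n)$, $\omega_n\to\omega\in(0,\infty)$, and
\[
\sqrt n(\hat\beta-\beta_0)\toL\cN\Big(-\frac{6\omega}{7},\frac{12}{7}\Big).
\]
Hence Theorem \ref{th:norm} is false with $\omega_n=O(1)$ in place of
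$\omega_n\to0$.
\end{theorem}

This is the bias of Nickell (1981) in continuous time. It shows that the
classical barrier $p\asymp\sqrt n$ is real for cohort effects, although time
effects allow every $p=o(n^2)$. The quantity $\omega_n$ tells the two situations
apart.

\section{Summary and conclusion}\label{sec:concl}

Maitra and Bhattacharya (2018) established asymptotic normality of the MLE and of
the posterior in (\ref{eq:sde}) for a fixed number of covariates. We have
extended the result for the MLE to $p=o(n^2)$, which is the whole range in which
uniformly consistent estimation is possible for time effects. We have extended
the result for the joint posterior to $p=o(n)$, in total variation.

Several of their hypotheses are dispensed with even for fixed $p$. We do not need
compactness of the range of $\xi$, or their exponential moment condition (H9). We
do not need their condition (H8), which forces the variance of each covariate
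across subjects to vanish in the limit. Nor do we need the bounds in their (H7)
that are uniform in $x$, which exclude the affine model. In exchange we assume
polynomial growth of the $\beta$-derivatives of $b_\beta/\sigma$, the uniform
identifiability condition (A4), a bounded prior density and, for unbounded $p$,
two derivatives in the state variable.

Our statements concern convergence in probability and in law. We have not treated
almost sure convergence, random effects or discretely observed paths. The
condition $\omega_n\to0$ is sharp in the sense of Theorem \ref{th:bias}, but we
do not claim that it is necessary for each individual design.

\end{document}
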